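\documentclass{amsart}

\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{bbm}
\usepackage{mathtools}

\newcommand{\diff}{\mathop{}\mathopen{}\mathrm{d}}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title[The Power of Exactly $k{+}1$ Choices]{Durability in a Stochastic Model of Distributed Storage with Shared Read--Write Bandwidth:\\ The Power of Exactly $k{+}1$ Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A distributed storage system rebuilds the data of a failed node by reading from some nodes and writing to others. Files are lost when these repairs are too slow. This paper determines how durability depends on the policy that places the rebuilt data, in a Markovian model with $N$ nodes. Each node has a bandwidth $\lambda$ shared by its reads and writes, and a transfer runs at the fair share of its busiest node. A file has $r$ fragments and is repaired from $k$ of them chosen at random; $k{=}1$ is replication. Lost files are replaced, so that the average load $\beta$ of a node is constant. The system is studied at equilibrium when $N$ and $\lambda$ go to infinity, at any relative speed, with $\beta/\lambda\to\rho>0$.

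For the power of $d$ choices, a phase transition occurs at $\rho=\min(1/d,(d{-}1)/(kd))$. The mean lifetime of a file is $\min(N,\lambda)^{r-k+o(1)}$ below this threshold and is bounded above it. When $\rho>1/(k{+}1)$ it is bounded for every placement policy, even with complete information. Hence $k{+}1$ choices give the best possible threshold, and no other number of choices does. For replication, two choices have a higher threshold than three, and the Random and Least Loaded policies both have threshold $0$.

Any policy whose mean lifetime tends to infinity at $\rho=1/(k{+}1)$ must have the limiting load distribution of $k{+}1$ choices, which is uniform on $[0,2\beta]$ for replication. The optimal threshold is also found when all but a vanishing fraction of the nodes must respect a storage limit.
\end{abstract}

\maketitle

\section{Introduction}
Large storage systems protect a file by keeping $r$ fragments of it on distinct nodes, any $k$ of which determine the file. Replication is the case $k{=}1$, and erasure codes correspond to $k{\geq}2$. After a crash, each lost fragment is assigned to a new node by a \emph{placement policy} and is rebuilt there from $k$ surviving fragments. The bandwidth of the nodes is finite, so this takes time, and further crashes in the meantime may destroy the file.

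Sun, Simon, Monnet, Robert and Sens~\cite{SSMRS} compared three placement policies: Random, Least Loaded, and the power of two choices. In their mathematical model copies are instantaneous and no file is ever lost. Letting first the number of nodes and then the average load $\beta$ go to infinity, they found that the load of a node is exponential for Random and uniform on $[0,2\beta]$ for two choices. Sun and Robert~\cite{SR} extended this to $d$ choices and local neighborhoods, with a support $[0,\beta d/(d{-}1)]$. For the balance of loads, more choices are thus always better, as in the classical models of Azar et al.~\cite{ABKU} and Vvedenskaya et al.~\cite{VDK}.

A main motivation of~\cite{SSMRS} is, however, \emph{durability}. Its authors point out that heavily loaded nodes slow down recovery. They also report, following the simulations of Simon et al.~\cite{splad}, that Least Loaded harms reliability, although it balances the loads almost perfectly. Their model cannot express either effect. It leaves open which policy should be used to avoid losing data, and how much data can then be stored.

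In this paper we answer these questions for a model that includes transfer times, congestion and losses. Each of $N$ nodes fails at rate $1$ and has a bandwidth $\lambda$, shared by its reads and writes. A repair reads $k$ fragments chosen at random and runs at the fair share of the busiest node involved. A lost file is replaced by a new one. The quantity of interest is the loss rate $\theta$ per file at equilibrium, when
\[
M=\min(N,\lambda)\to+\infty\quad\text{and}\quad \beta/\lambda\to\rho\in(0,+\infty).
\]

\medskip
\noindent
\emph{A phase transition.} For the power of $d$ choices, with $d$ fixed,
\begin{equation}\label{main}
\begin{cases}
\theta=M^{-(r-k)+o(1)}&\text{if }\rho<\rho_c,\\
\liminf\theta>0&\text{if }\rho>\rho_c,
\end{cases}
\qquad\text{where }\rho_c=\min\left(\frac1d,\frac{d{-}1}{kd}\right).
\end{equation}
See Theorem~\ref{thPhase} and Corollary~\ref{corPC}. For replication the thresholds for $d=1,2,3,4,\ldots$ are $0,\frac12,\frac13,\frac14,\ldots$ The threshold of Least Loaded is $0$, see Proposition~\ref{propLL}.

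\medskip
\noindent
\emph{Optimality.} For every placement policy, $\theta$ is at least of order $M^{-(r-k)}$, and $\liminf\theta>0$ if $\rho>1/(k{+}1)$. The power of $k{+}1$ choices therefore has both the best threshold and the best exponent. Moreover, if $\theta\to0$ at $\rho=1/(k{+}1)$, the limiting distribution of the load is uniquely determined. See Theorem~\ref{thUniv}. For replication it is the uniform distribution found in~\cite{SSMRS}, which is thus forced on any durable system running at full capacity.

\medskip
\noindent
\emph{Finite storage.} If all but a vanishing fraction of the nodes must hold at most $s\lambda$ fragments, the optimal threshold is
\begin{equation}\label{Gamma}
\Gamma(s)=\int_0^s(1{-}kx)_+^{1/k}\diff x=\frac{1-(1{-}ks)_+^{1+1/k}}{k+1}.
\end{equation}
Every $\rho<\Gamma(s)$ is sustained by a policy that probes a bounded number of nodes. See Theorem~\ref{thStor}.

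\medskip
The role of $k{+}1$ can be seen from a heuristic calculation. A fraction $e^{-t}$ of the nodes are older, and thus more loaded, than a node of age $t$. With $d{\geq}2$ choices this node receives fragments at rate $x'(t)=d\beta e^{-(d-1)t}$, so its load $x(t)$ satisfies
\[
x'(t)+(d{-}1)x(t)=d\beta .
\]
Each stored fragment is read at rate $k$, so the total traffic of the node is $x'(t)+kx(t)$. If $d<k{+}1$ the old nodes are the bottleneck, because of reads. If $d>k{+}1$ the young nodes are, because of writes. For $d=k{+}1$ the traffic does not depend on age.

\medskip
Several earlier models include a finite bandwidth. In Feuillet and Robert~\cite{FR} and Sun et al.~\cite{SFR} it is pooled over the network, so placement plays no role. The bounds of Luby~\cite{Luby}, which hold for general codes and repair strategies, also concern the total repair rate. Aghajani et al.~\cite{ARS} give each node its own capacity to send copies; for Random placement they prove mean-field limits and bounds on the decay rate. Giroire et al.~\cite{Giroire} observed that differences in age unbalance the repair traffic, and accounted for this in a model of repair times. To our knowledge, neither the threshold~\eqref{main} nor the optimality of $k{+}1$ choices was known.

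Our bandwidth sharing rule is the \emph{min policy} of Fayolle et al.~\cite{Fayolle}. Its stability for a fixed network with Poisson arrivals is proved there; see Bonald and Massouli\'e~\cite{BM} for related Lyapunov arguments. Here transfers arrive in correlated batches, at rates that depend on the loads, and we need bounds that are uniform in $N$ and $\lambda$. The proofs below are self-contained. They consist in applying the equilibrium equation to suitable test functions.

Section~\ref{SecDef} defines the policies, and Section~\ref{SecMath} the model. Arbitrary policies are treated in Section~\ref{SecGen}, Least Loaded in Section~\ref{SecLL} and the power of choice in Section~\ref{SecPC}. The estimates on the distribution of the loads are gathered in the Appendix.

\section{Placement policies}\label{SecDef}
Integers $1\leq k<r$ are fixed, and $m=r-k$. There are $N$ nodes and $F$ files. Each fragment is assigned to a node, its \emph{host}, and the $r$ hosts of a file are distinct. The \emph{load} $L_i$ is the number of fragments assigned to node $i$, including those not yet written. The average load is $\beta=rF/N$.

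When node $j$ fails, an empty node takes its index. Its fragments are then reassigned one at a time, in a fixed order, and the loads are updated after each step. For a given fragment, the $N{-}r{+}1$ nodes that host no other fragment of the file are \emph{eligible}; node $j$ is always one of them. A \emph{placement policy} is any rule that selects an eligible node. It may be randomized, and may use the complete state of the network and a finite memory. Fragments are not moved at other times.

\subsection*{Least Loaded Policy}
An eligible node with minimal load is selected, with any rule for ties.

\subsection*{Random Policy}
An eligible node is selected uniformly at random.

\subsection*{Power of Choice Policy}
One samples $d$ eligible nodes, uniformly and independently, and selects the least loaded, ties being broken at random. The Random policy is the case $d{=}1$.

\subsection*{Probing Policies}
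More generally, let $\pi_1\leq\cdots\leq\pi_d$ be a probability vector. The $d$ samples are ranked by decreasing load, ties being broken at random, and the $n$th is selected with probability $\pi_n$. The power of $d$ choices is the case $\pi_d{=}1$. Define
\[
\psi(u)=d\sum_{n=1}^d\pi_n\binom{d{-}1}{n{-}1}u^{n-1}(1{-}u)^{d-n},\qquad \Psi(u)=\int_0^u\psi(v)\diff v .
\]
Since $(\pi_n)$ is non-decreasing, so is $\psi$ on $[0,1]$, and $u^{d-1}\leq\psi(u)\leq d$. In particular
\begin{equation}\label{Psilow}
|\Psi(u)-\Psi(v)|\geq|u-v|^d/d .
\end{equation}
Let $\widetilde u_\ell$ be the fraction of eligible nodes with load at least $\ell$. The selected node has load at least $\ell$ with probability $\sum_n\pi_n\P(\mathrm{Bin}(d,\widetilde u_\ell)\geq n)=\Psi(\widetilde u_\ell)$. By symmetry and the monotonicity of $\psi$, a given node with load $\ell$ is selected with probability at most
\begin{equation}\label{select}
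\frac{\psi(\widetilde u_\ell)}{N{-}r{+}1}\leq\frac{2d}{N},\qquad N\geq 2r.
\end{equation}
Finally, set
\begin{equation}\label{defT}
h(u)=\int_u^1\frac{\psi(v)}{v}\diff v,\qquad T(u)=\psi(u)+kh(u),\qquad \rho_c=\frac{1}{\sup_{0<u\leq1}T(u)},
\end{equation}
with $\rho_c=0$ if $h(0)=+\infty$. Let $g$ be the inverse of the decreasing function $h$, extended by $0$ on $[h(0),+\infty)$. Informally, a node with a fraction $u$ of the nodes above it has load $\beta h(u)$ and traffic $\beta T(u)$.

\section{Mathematical Model}\label{SecMath}
A fragment is either \emph{present} at its host or \emph{missing}. A file is \emph{complete} if all its fragments are present, and \emph{degraded} if between $1$ and $m$ are missing. A degraded file $f$ has one ongoing transfer. It reads from $k$ hosts of present fragments, the \emph{sources}, and writes to the hosts of all missing fragments. These nodes form the \emph{route} $e_f$. The number of routes containing node $i$ is denoted by $q_i$, and $Q_f=\max(q_i:i\in e_f)$.

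\paragraph{Failure model}
Each node fails at rate $1$, independently. When $j$ fails, its fragments become missing and are reassigned by the placement policy. Each file concerned is then treated as follows.
\begin{itemize}
\item[---] If at least $k$ of its fragments are present, it keeps its sources other than $j$, if it had any. The sources needed to bring their number to $k$ are drawn uniformly among the other hosts of its present fragments.
\item[---] Otherwise the file is \emph{lost}. It is replaced at once by a new complete file, on the hosts it has after the reassignment.
\end{itemize}
The replacement keeps $\beta$ constant, so that the system has an equilibrium in which losses can be counted.

\paragraph{Repair model}
The transfer of a degraded file $f$ ends at rate $\mu_f=\lambda/Q_f$, and $f$ then becomes complete. For every node $i$,
\begin{equation}\label{cap}
\sum_{f:\,i\in e_f}\mu_f\leq\lambda .
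\end{equation}

\paragraph{Equilibrium equations}
This defines a Markov process on a finite state space. Throughout, $\P$ and $\E$ refer to any one of its invariant distributions. We write $\E_j$ for the expectation, given the current state, over the outcome of a failure of $j$. A prime denotes the value of a quantity after that failure. For any function $G$ of the state,
\begin{equation}\label{equil}
\E\Big(\sum_{j=1}^N\E_j(G'-G)+\sum_{f\text{ degraded}}\mu_f\,(G^f-G)\Big)=0,
\end{equation}
where $G^f$ is the value of $G$ after the repair of $f$. For quantities $(X_i)$ indexed by the nodes, we write $\av{X}=N^{-1}\sum_i\E(X_i)$. The load of a uniformly chosen node is denoted by $L$.

For $1\leq n\leq m$, let $P_n$ be the mean fraction of files with at least $n$ missing fragments. A file is lost when it has $m$ missing fragments and one of the other $k$ hosts fails. The loss rate per file is therefore
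\[
\theta=kP_m,
\]
and $1/\theta$ is the mean lifetime of a file. Let $D_i$ be the number of degraded files with a fragment hosted by $i$. Then
\begin{equation}\label{qD}
q_i\leq D_i\leq L_i\quad\text{and}\quad\av{q}\leq\av{D}=\beta P_1\leq r\av{q}.
\end{equation}

\paragraph{Scaling assumption}
We consider a sequence of systems such that
\begin{equation}\label{scal}
M=\min(N,\lambda)\to+\infty\quad\text{and}\quad\beta/\lambda\to\rho\in(0,+\infty).
\end{equation}
All statements are made under this assumption, and inequalities are meant for all but finitely many terms of the sequence. The positive constants $c$ and $C$ may change from line to line. They may depend on $k$, $r$, $\rho$, on the probing policy and on fixed exponents or test functions, but not on $N$, $\lambda$ or the node.

\subsection{A General Allocation}\label{SecGen}
In this section the placement policy is arbitrary and may vary along the sequence. We first show that losses cannot be rare unless degraded files are rare.

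\begin{proposition}\label{propLow}
For any placement policy, $\theta\geq cP_1^m$ and $P_1\geq c/M$.
\end{proposition}
\begin{proof}
Fix a node $i$ and drop it from the notation. Let $q^{(n)}$ be the number of routes through $i$ whose file has at least $n$ missing fragments, so that $q^{(1)}=q$, and let $\chi=\min(q/\lambda,1)$. For $1\leq n<m$ and $b=m-n$, we apply Equation~\eqref{equil} to $G=q^{(n+1)}\chi^b$. States with $q=0$ have $G=0$ and satisfy the bounds below trivially.

A repair through $i$ decreases $\chi^b$ by at most $b\chi^{b-1}/\lambda$, and these repairs have total rate at most $\lambda$. Those counted in $q^{(n+1)}$ have total rate at most $\lambda q^{(n+1)}/q$, and each costs at most a further $\chi^b\leq\chi^{b-1}q/\lambda$. Repairs thus contribute at least $-(b{+}1)q^{(n+1)}\chi^{b-1}$. The failure of $i$ contributes at least $-G$.

Consider a failure of $j\neq i$. Among the files whose route contains $i$, let $J$ be the number that are lost, and $Z$ the number that go from $n$ to $n{+}1$ missing fragments. All but the $J$ lost files keep $i$ in their route, and $J\leq q^{(n+1)}$. By concavity $\chi'\geq(1-J/q)\chi$, so
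\[
G'\geq\big(q^{(n+1)}{-}J{+}Z\big)\Big(1-\frac Jq\Big)^b\chi^b\geq G-(b{+}1)J\chi^b+2^{-b}Z\chi^b\ind{q^{(n+1)}\leq q/2}.
\]
The sum of $J$ over $j$ is at most $kq^{(n+1)}$. The sum of $Z$ over $j\neq i$ is at least $q^{(n)}-q^{(n+1)}$, because a file with $n<m$ missing fragments has at least two present ones. When $q^{(n+1)}>q/2$ we have directly $q^{(n)}\leq2q^{(n+1)}$. Equation~\eqref{equil} therefore gives
\[
\av{q^{(n)}\chi^{m-n}}\leq C\av{q^{(n+1)}\chi^{m-n-1}} .
\]
By iteration, $\av{q\chi^{m-1}}\leq C\av{q^{(m)}}\leq C\beta P_m$. Now $q\chi^{m-1}\geq q^m/(q{+}\lambda)^{m-1}$, which is a convex function of $q$. Jensen's Inequality and Relation~\eqref{qD} yield $P_m\geq cP_1^m$.

A complete file becomes degraded at rate $r$, and a degraded file becomes complete at rate at most $\lambda{+}k$. Hence $r(1{-}P_1)\leq(\lambda{+}k)P_1$, and $P_1\geq c/\lambda$.

It remains to prove that $P_1\geq c/N$. Let $X$ be the number of degraded files and take $G=X^2$. Repairs contribute at least $-2N\lambda X$. A failure of $j$ degrades $Z_j=L_j-D_j$ complete files and destroys $J_j\leq X$ degraded ones, so $G'-G\geq Z_j^2-2XJ_j$. Since $\sum_jZ_j=r(F{-}X)$ and $\sum_jJ_j\leq kF$, we get
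\[
\frac{r^2}{N}\,\E\big((F{-}X)^2\big)\leq2(N\lambda+kF)\,\E(X).
\]
Dividing by $F^2$ gives $r^2(1{-}P_1)^2/N\leq2(r\lambda/\beta+k)P_1$, as required.
\end{proof}

The next result says that a node with load $x\lambda$ spends a fraction $kx$ of its bandwidth on reads, so that only the fraction $1{-}kx$ is available for its load to grow.

\begin{proposition}\label{propFlux}
For any placement policy, if $P_1\to0$ and the distribution of $L/\lambda$ converges to $\nu$, then $\nu$ has mean $\rho$. Moreover, with $\overline\nu(x)=\nu((x,+\infty))$,
\begin{equation}\label{flux}
\overline\nu(x)\diff x\leq(1{-}kx)\,\nu(\diff x)\quad\text{as measures on }\R_+ .
\end{equation}
\end{proposition}
\begin{proof}
Let $\phi\geq0$ be a Lipschitz function on $\R_+$, constant on some interval $[A,+\infty)$, and let $\Phi(x)=\int_0^x\phi$. Fix a node $i$. Let $B$ be the number of fragments present at $i$, and $S\leq D_i$ the number of transfers for which $i$ is a source. We apply Equation~\eqref{equil} to
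\[
G=\lambda\Phi(B/\lambda)-\phi(B/\lambda)S .
\]
A repair through $i$ either decreases $S$ by $1$ or increases $B$ by $1$. In both cases $G$ increases by at most $\phi(B/\lambda)+C(1{+}S)/\lambda$. Other repairs do not change $G$. By Relation~\eqref{cap}, repairs contribute at most $\lambda\phi(B/\lambda)+C(1{+}S)$.

At a failure of $j$, let $J_{ji}$ be the number of lost files whose replacement has a fragment on $i$. If $j=i$, then $B'=J_{ii}$ and $S'=0$, so
\[
G'-G\leq-\lambda\Phi(B/\lambda)+CS+CJ_{ii}.
\]
If $j\neq i$, let $Z_j$ be the number of previously complete files that choose $i$ as a source. Then
\[
B\leq B'\leq B+J_{ji}\quad\text{and}\quad S+Z_j-J_{ji}\leq S'\leq B .
\]
As $\phi(B'/\lambda)=\phi(B/\lambda)$ when $B\geq A\lambda$, we have $|\phi(B'/\lambda)-\phi(B/\lambda)|S'\leq CJ_{ji}$. Thus
\[
G'-G\leq-\phi(B/\lambda)Z_j+CJ_{ji}.
\]
A complete file on $i$ has $r{-}1$ other hosts, and after the failure of one of them it chooses $i$ with probability $k/(r{-}1)$. Therefore $\sum_{j\neq i}\E_j(Z_j)=k(L_i-D_i)\geq k(B-D_i)$. The expectation of $\sum_{i,j}\E_j(J_{ji})$ is $rF\theta\leq kN\beta P_1$. Averaging over $i$ and dividing by $\lambda$, we obtain
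\[
\av{\Phi(B/\lambda)}\leq\av{(1{-}kB/\lambda)\phi(B/\lambda)}+C(P_1+1/\lambda).
\]
The functions $\Phi$ and $x\mapsto(1{-}kx)\phi(x)$ are Lipschitz, and $0\leq L_i-B\leq D_i$. Hence, with $X=L/\lambda$,
\begin{equation}\label{flux2}
\E(\Phi(X))\leq\E\big((1{-}kX)\phi(X)\big)+o(1).
\end{equation}
Take first $\phi$ equal to $0$ on $[0,2]$ and to $1$ on $[3,+\infty)$. Since $kx-1\geq x/2$ for $x\geq2$, this gives $\E(X\ind{X\geq3})\to0$. The mean of $\nu$ is therefore $\lim\beta/\lambda=\rho$. For $\phi$ with compact support, we can then pass to the limit in Relation~\eqref{flux2}. The identity $\int\Phi\diff\nu=\int\phi(x)\overline\nu(x)\diff x$ gives Relation~\eqref{flux}.
\end{proof}

\begin{theorem}[Bounds for All Policies]\label{thUniv}
For any placement policy, $\theta\geq cM^{-m}$. If $\theta\to0$, then
\begin{enumerate}
\item $\rho\leq1/(k{+}1)$;
\item $\rho\leq\Gamma(s)$ for any $s>0$ such that $\P(L>s\lambda)\to0$, with $\Gamma$ defined by~\eqref{Gamma};
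\item if $\rho=1/(k{+}1)$, then $L/\beta$ converges in distribution to $(1{+}1/k)(1-U^k)$, where $U$ is uniform on $[0,1]$. For $k=1$ the limit is uniform on $[0,2]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{propLow} gives the first claim, and shows that $P_1\to0$ if $\theta\to0$. The variables $L/\lambda$ have bounded means, so they are tight. Let $\nu$ be a limit point of their distributions. By Relation~\eqref{flux}, $\overline\nu(1/k)=0$, and on $[0,1/k)$
\[
\diff\Big(\overline\nu(x)(1{-}kx)^{-1/k}\Big)=(1{-}kx)^{-1/k}\Big(\frac{\overline\nu(x)}{1{-}kx}\diff x-\nu(\diff x)\Big)\leq0 .
\]
Consequently $\overline\nu(x)\leq(1{-}kx)_+^{1/k}$ for all $x\geq0$. Since $\rho=\int\overline\nu(x)\diff x$, this proves (1). It also proves (2), because $\overline\nu$ then vanishes on $[s,+\infty)$.

If $\rho=1/(k{+}1)$, the bound on $\overline\nu$ is an equality almost everywhere. The only limit point is then the distribution of $(1-U^k)/k$, which gives (3).
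\end{proof}

\subsection{The Least Loaded Allocation}\label{SecLL}
Since $\Gamma(s)<s$ for all $s>0$, Theorem~\ref{thUniv} shows that perfectly balanced loads are incompatible with a vanishing loss rate.

\begin{proposition}\label{propLL}
For the Least Loaded policy, $\liminf\theta>0$ for every $\rho>0$.
\end{proposition}
\begin{proof}
At a failure of $j$, the $t$th fragment goes to a node whose current load $\ell_t$ is at most $t{-}1$, since $j$ is eligible. The variation of $\sum_iL_i^2$ is
\[
-L_j^2+\sum_{t=1}^{L_j}(2\ell_t+1)\leq0 .
\]
By Equation~\eqref{equil}, it is almost surely $0$ for every $j$, so $\ell_t=t{-}1$ for all $t$. Take $t=L_j$. All earlier fragments must have gone to $j$, and the $N{-}r$ other eligible nodes have load at least $L_j{-}1$. Hence $L_j\leq1+\beta N/(N{-}r)$ almost surely, and $\P(L>s\lambda)\to0$ for every $s>\rho$.

If $\theta\to0$ along a subsequence, Theorem~\ref{thUniv} and the continuity of $\Gamma$ give $\rho\leq\Gamma(\rho)<\rho$, a contradiction.
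\end{proof}

\subsection{The Power of Choice Algorithms}\label{SecPC}
A probing policy is now fixed. Set
\[
K=\lambda/M=\max(1,\lambda/N)\quad\text{and}\quad\delta=M^{-1/(8d+5)}.
\]
An event is called \emph{negligible} if its probability is $O(M^{-p})$ for every $p$. Let $W_{ji}$ be the number of fragments assigned to $i$ at a failure of $j$. For $j\neq i$, let $O_{ji}$ be the number of files having both $i$ and $j$ as hosts, and let $O_{ii}=0$.

We will use the following inequality, valid for $p\geq1$ and $\eps>0$:
\begin{equation}\label{elem}
(y{+}z)^p-y^p\leq(1{+}\eps)p\,y^{p-1}z+Cz^p,\qquad y,z\geq0 .
\end{equation}
It is obtained by distinguishing whether or not $z/y$ is below a small constant.

\paragraph{The number of transfers at a node}
Below the threshold, the number of transfers at a node is at most of order $K$.

\begin{proposition}\label{propQ}
If $\rho<\rho_c$, then $\av{q^p}\leq CK^p$ for every $p\geq1$.
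\end{proposition}
\begin{proof}
Fix $\eps>0$ with $\rho/\rho_c<1-3\eps$, and an integer $p\geq3$ with $r/(p{-}1)\leq\eps$. We apply Equation~\eqref{equil} to $G=\sum_iq_i^p$. Note that $h(0)$ is finite, since $\rho_c>0$.

\smallskip
\noindent\emph{Arrival rates.}
At a failure of $j$, let $Z_{ji}$ be the sum of $W_{ji}$ and of the number of files for which $i$ becomes a source. Then $q_i'\leq q_i+Z_{ji}$ and $Z_{ji}\leq W_{ji}+O_{ji}$. Set $\alpha_i=\sum_j\E_j(Z_{ji})$.

A complete file on $i$ makes $i$ a source at rate $k$. A degraded file can do so only when one of its $k$ sources fails, hence at rate at most $k$. Reads thus contribute at most $kL_i$ to $\alpha_i$. By Relation~\eqref{select}, we always have $\alpha_i\leq2d\beta+kL_i$.

Now suppose that the state is in the set $\cE$ of Proposition~\ref{propProf} in the Appendix, and let $u=g(L_i/\beta)$. During the reassignments that follow a failure of $j\neq i$, the load of $i$ is at least $L_i$. Since $\psi\circ g$ is non-increasing, Relation~\eqref{select2} gives $\E_j(W_{ji})\leq(\psi(u)+C\delta)L_j/N$. In addition, $\E_i(W_{ii})\leq2d\beta/\sqrt N\leq C\beta\delta$. As $L_i=\beta h(u)+(L_i-\beta h(0))_+$, we get
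\[
\alpha_i\leq\beta\big(1/\rho_c+C\delta\big)+k\big(L_i-\beta h(0)\big)_+\quad\text{on }\cE .
\]
By Proposition~\ref{propProf} and Lemma~\ref{lemTail}, the event $\{\alpha_i>(1{-}3\eps)\lambda\}$ is negligible. On this event we use $q_i\leq L_i$, the Cauchy--Schwarz Inequality and Lemma~\ref{lemMom}. Since $\lambda^pM^{1-p}=\lambda K^{p-1}$, this yields
\[
\av{q^{p-1}\alpha}\leq(1{-}3\eps)\lambda\av{q^{p-1}}+C\lambda K^{p-1}.
\]
By Relation~\eqref{elem} and Lemma~\ref{lemMom}, the contribution of failures to Equation~\eqref{equil}, divided by $N$, is at most
\begin{equation}\label{up}
(1{-}2\eps)p\lambda\av{q^{p-1}}+C\lambda K^{p-1}.
\end{equation}

\smallskip
\noindent\emph{Repairs.}
The repair of $f$ decreases $G$ by
\[
\sum_{i\in e_f}\big(q_i^p-(q_i{-}1)^p\big)\geq\sum_{i\in e_f}\big(pq_i^{p-1}-p^2q_i^{p-2}\big).
\]
We have $t^{p-2}(1{-}t)\leq1/(p{-}1)$ on $[0,1]$, and a route has at most $r$ nodes. Hence
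\[
\sum_{i\in e_f}q_i^{p-2}\Big(1-\frac{q_i}{Q_f}\Big)\leq\frac{r}{p{-}1}Q_f^{p-2}\leq\eps\sum_{i\in e_f}q_i^{p-2}.
\]
It follows that
\[
\mu_f(G-G^f)\geq p\lambda\sum_{i\in e_f}\big((1{-}\eps)q_i^{p-2}-pq_i^{p-3}\big).
\]
We sum over $f$, using the fact that node $i$ belongs to $q_i$ routes, and compare with~\eqref{up}. This gives
\[
\eps\av{q^{p-1}}\leq p\av{q^{p-2}}+CK^{p-1}.
\]
Since $pq^{p-2}\leq\eps q^{p-1}/2+C$ and $K\geq1$, we obtain $\av{q^{p-1}}\leq CK^{p-1}$. The integer $p$ can be taken arbitrarily large, and Jensen's Inequality gives the other exponents.
\end{proof}

\paragraph{The loss rate}
We can now prove the main result.

\begin{theorem}[Phase Transition]\label{thPhase}
Consider a fixed probing policy, with $\rho_c$ defined by Relation~\eqref{defT}.
\begin{enumerate}
\item If $\rho<\rho_c$, then $c/M\leq P_1\leq C/M$ and, for every $\eta>0$,
\[
cM^{-m}\leq\theta\leq CM^{-m+(m-1)\eta}.
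\]
\item If $\rho>\rho_c$, then $\liminf\theta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The lower bounds follow from Proposition~\ref{propLow}. By Relation~\eqref{qD} and Proposition~\ref{propQ}, $P_1\leq CK/\beta\leq C/M$.

Let $y=KM^\eta$, and let $R$ be the mean fraction of files $f$ that are degraded with $Q_f>y$. The route of such a file contains a node with $q_i>y$. Hence, for $p\geq m/\eta$,
\[
R\leq\frac NF\av{q\ind{q>y}}\leq\frac r\beta\,\frac{\av{q^{p+1}}}{y^p}\leq CM^{-m}.
\]
Let $1\leq n<m$. A file enters the set of states with more than $n$ missing fragments only from a state with $n$ missing fragments, at rate at most $r$. It leaves this set at rate at least $\lambda/Q_f$. At equilibrium the two flows are equal, so $(\lambda/y)(P_{n+1}-R)\leq rP_n$. Therefore
\[
P_{n+1}\leq rM^{\eta-1}P_n+CM^{-m}.
\]
The upper bound on $\theta=kP_m$ follows by induction.

(2) Suppose that $\theta\to0$ along a subsequence. Then $P_1\to0$ along it, by Proposition~\ref{propLow}. By Proposition~\ref{propProf}, the distribution of $L/\lambda$ converges to $\nu$ with $\overline\nu(x)=g(x/\rho)$. At the point $x=\rho h(u)$, $0<u<1$, we have $\overline\nu(x)=u$, and $\nu$ has the continuous density $u/(\rho\psi(u))$. Relation~\eqref{flux} reads
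\[
u\leq\big(1-k\rho h(u)\big)\frac{u}{\rho\psi(u)},
\]
that is, $\rho T(u)\leq1$ for all $0<u<1$. Hence $\rho\leq\rho_c$.
\end{proof}

\begin{corollary}[The Optimal Number of Choices]\label{corPC}
For the power of $d$ choices,
\[
\rho_c=\min\left(\frac1d,\frac{d{-}1}{kd}\right).
\]
A probing policy has the optimal threshold $\rho_c=1/(k{+}1)$ if and only if $\psi(u)=(k{+}1)u^k$, in which case it selects nodes with the same probabilities as the power of $k{+}1$ choices.
\end{corollary}
\begin{proof}
For $d=1$ we have $h(u)=-\log u$, so $\rho_c=0$. For $d\geq2$,
\[
T(u)=d\,u^{d-1}+\frac{kd}{d{-}1}\big(1-u^{d-1}\big),
\]
whose supremum is $\max(d,kd/(d{-}1))$.

For any probing policy, Fubini's Theorem gives $\int_0^1T(u)\diff u=1+k$. Thus $\rho_c=1/(k{+}1)$ exactly when $T$ is constant. This means that $u\psi'(u)=k\psi(u)$, and, since $\Psi(1)=1$, that $\psi(u)=(k{+}1)u^k$.
\end{proof}

By a diagonal argument, $k{+}1$ choices achieve $\theta\to0$ along some sequences with $\beta/\lambda\to1/(k{+}1)$. The situation of Theorem~\ref{thUniv}~(3) therefore does occur.

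\paragraph{Other ways of sharing the bandwidth}
The upper bounds of Theorem~\ref{thPhase} use only the inequality $\mu_f\geq\lambda/Q_f$. They hold in particular for max-min fair sharing.

Proposition~\ref{propFlux} uses only Relation~\eqref{cap}, and the Appendix does not involve the repair rates. So for any state-dependent rates satisfying~\eqref{cap}, including priority rules, $\liminf P_1>0$ when $\rho>\rho_c$. The same holds for any placement policy when $\rho>1/(k{+}1)$. The balance of flows gives $P_n-P_{n+1}\leq(\lambda{+}k)P_{n+1}$, so $\theta\geq c\lambda^{1-m}$ in these cases. For $m\geq2$, the stronger conclusion $\liminf\theta>0$ is proved only for the min policy.

\paragraph{Finite storage space}
We finally show that the bound of Theorem~\ref{thUniv}~(2) is sharp.

\begin{theorem}[Storage and Bandwidth]\label{thStor}
Let $s>0$.
\begin{enumerate}
\item If $\rho>\Gamma(s)$, no placement policy achieves both $\theta\to0$ and $\P(L>s\lambda)\to0$.
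\item If $\rho<\Gamma(s)$, there is a probing policy, depending only on $k$, $s$ and $\rho$, for which $\theta=M^{-m+o(1)}$ and the event $\{L>s\lambda\}$ is negligible. If moreover $\log N=O(\log\lambda)$, then $\P(\max_iL_i>s\lambda)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) is contained in Theorem~\ref{thUniv}. For (2), by Theorem~\ref{thPhase}, Lemma~\ref{lemTail} and a union bound, it suffices to find a probing policy with $\rho<\rho_c$ and $\rho h(0)<s$. If $s\geq1/k$, the power of $k{+}1$ choices has these properties, since $\Gamma(s)=1/(k{+}1)$ and $h(0)=(k{+}1)/k$.

If $s<1/k$, let $v=(1{-}ks)^{1/k}$. For an integer $n$, take $d=n+k+1$ and $\pi_1=\cdots=\pi_k=0$. For $0\leq t\leq n$, take $\pi_{t+k+1}$ proportional to $\binom{t+k}{k}\ind{t\geq nv}$. This vector is non-decreasing. The identity $\binom{t+k}{k}\binom{n+k}{t+k}=\binom{n+k}{k}\binom nt$ gives
\[
\psi(u)=\frac{u^kb_n(u)}{A_n},\qquad b_n(u)=\P\big(\mathrm{Bin}(n,u)\geq nv\big),\qquad A_n=\int_0^1u^kb_n(u)\diff u .
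\]
Since $b_n\leq1$, we have $T\leq1/A_n$, so $\rho_c\geq A_n$. When $n$ goes to infinity, $b_n(u)\to\ind{u>v}$ for $u\neq v$. Hence
\[
A_n\to\frac{1-v^{k+1}}{k+1}=\Gamma(s)\quad\text{and}\quad h(0)\to\frac{1-v^k}{k\,\Gamma(s)}=\frac{s}{\Gamma(s)} .
\]
Both conditions hold when $n$ is large enough.
\end{proof}

\section{Conclusion}
In this model, with a load proportional to the bandwidth, we have shown that
\begin{itemize}
\item[---] the Random and Least Loaded policies both give a bounded mean lifetime, for every $\rho>0$;
\item[---] the power of $k{+}1$ choices attains the best threshold and the best lifetime exponent among all placement policies, and any other number of choices has a lower threshold;
\item[---] balanced storage has a price in bandwidth: for replication, with room for $S\leq\lambda$ fragments per node, the critical average load is asymptotically $S-S^2/(2\lambda)$.
\end{itemize}
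We have not quantified the loss rate above the threshold; for the Random policy it is presumably very small when $\rho$ is small. The critical case $\rho=\rho_c$ is also left open. Separate read and write capacities, a load-dependent choice of sources and non-exponential node lifetimes are not covered, and may change the optimal policy.

\appendix

\section{Convergence Results}
The results of this section hold for any fixed probing policy and any $\rho>0$, with the notation of Section~\ref{SecPC}. They concern only the hosts of the fragments.

\begin{lemma}\label{lemMom}
For any integer $p\geq1$ and any node $i$,
\[
\E(L_i^p)\leq C\lambda^p\quad\text{and}\quad\sum_{j=1}^N\E\,\E_j\big((W_{ji}+O_{ji})^p\big)\leq C\lambda K^{p-1}.
\]
\end{lemma}
\begin{proof}
Let $I$ be a non-empty set of fragments, and prescribe a host for each of them. For $J\subset I$, let $A_J$ be the event that all fragments of $J$ are on their prescribed hosts. By Relation~\eqref{select}, the process leaves $A_I$ at rate at least $1-2d/N\geq1/2$.

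To enter $A_I$, a node hosting a non-empty subset $J$ of $I$ must fail while $A_{I\setminus J}$ holds, and each fragment of $J$ must be sent to its prescribed host. In a given state, at most one node hosts all of $J$. The balance of flows gives
\[
\frac12\,\P(A_I)\leq\sum_{\emptyset\neq J\subset I}\Big(\frac{2d}{N}\Big)^{|J|}\P(A_{I\setminus J}).
\]
By induction, $\P(A_I)\leq CN^{-|I|}$, where $C$ depends only on $d$ and $|I|$.

The $n$th factorial moment of $L_i$ is therefore at most $C(rF)^nN^{-n}\leq C\lambda^n$, which gives the first bound. That of $O_{ji}$ is at most $C(r^2F)^nN^{-2n}\leq C(\lambda/N)^n$. That of $W_{ji}$ is at most $\E((2dL_j/N)^n)\leq C(\lambda/N)^n$. The $p$th moments of $O_{ji}$ and $W_{ji}$ are thus at most $C\sum_{n=1}^p(\lambda/N)^n\leq C(\lambda/N)K^{p-1}$, and we sum over $j$.
\end{proof}

For a vector of loads, let $u_\ell$ be the fraction of nodes with load at least $\ell$. For the power of $d$ choices, the limit in the next proposition is the one found in~\cite{SSMRS,SR} by letting first $N$ and then $\beta$ go to infinity. We need it with an error bound and at any relative speed. The test function is a discrete analogue of the entropies adapted to a stationary solution that are used for scalar conservation laws, see Audusse and Perthame~\cite{AP}.

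\begin{proposition}\label{propProf}
There is a set of states $\cE$, with negligible complement, on which $\max_jL_j\leq\beta\sqrt N$ and
\begin{equation}\label{prof}
\sup_{\ell\geq0}|u_\ell-g(\ell/\beta)|\leq\delta .
\end{equation}
After a failure in a state of $\cE$, at each step of the reassignment, a node with current load $\ell$ is selected with probability at most
\begin{equation}\label{select2}
\big(\psi(g(\ell/\beta))+C\delta\big)/N .
\end{equation}
In particular, $\P(L>x\beta)\to g(x)$ for all $x\geq0$.
\end{proposition}
\begin{proof}
By definition of $h$ we have $(\Psi\circ g)'=-g$, so $\Psi(g(x))=\int_x^{+\infty}g$. Set $\xi_\ell=g(\ell/\beta)$. Since $g$ is non-increasing, $\sum_{\ell\geq1}\xi_\ell\leq\beta$ and
\begin{equation}\label{xi}
\Psi(\xi_{\ell-1})-\Psi(\xi_\ell)=\frac{\xi_\ell}{\beta}+\eps_\ell,\quad\text{with }\eps_\ell\geq0\text{ and }\sum_{\ell\geq1}\eps_\ell\leq\frac1\beta .
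\end{equation}
For any vector of loads, whatever its sum, define $\Delta_\ell=\Psi(u_\ell)-\Psi(\xi_\ell)\in[-1,1]$ and
\[
V=\frac1\beta\sum_{\ell\geq1}\int_{\xi_\ell}^{u_\ell}\big(\Psi(v)-\Psi(\xi_\ell)\big)\diff v,\qquad H=\frac1\beta\sum_{\ell\geq1}\xi_\ell\Delta_\ell .
\]
Note that $\Delta_0=0$ and $0\leq V\leq\beta^{-1}\sum_{\ell}(u_\ell-\xi_\ell)\Delta_\ell$.

\smallskip
\noindent\emph{Drift of $V$.}
Adding or removing a fragment changes a single $u_\ell$, by $\pm1/N$. The increment of $V$ is then at most $(\pm\Delta_\ell+d/N)/(\beta N)$. In absolute value, $V$ changes by at most $1/(\beta N)$ and $H$ by at most $d/(\beta N)$.

If all nodes were eligible, a placement would increase $u_\ell$ with probability $\Psi(u_{\ell-1})-\Psi(u_\ell)$. By Relation~\eqref{xi},
\[
\sum_{\ell\geq1}\Delta_\ell\big(\Psi(u_{\ell-1})-\Psi(u_\ell)\big)\leq\sum_{\ell\geq1}\Delta_\ell(\Delta_{\ell-1}-\Delta_\ell)+H+\frac1\beta\leq H+\frac1\beta,
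\]
because $\Delta_\ell(\Delta_{\ell-1}-\Delta_\ell)\leq(\Delta_{\ell-1}^2-\Delta_\ell^2)/2$. The eligibility constraint changes the distribution of the samples by at most $dr/N$ in total variation. The mean increment of $V$ at a placement is thus at most $(H+C/M)/(\beta N)$, where $H$ is evaluated just before that placement.

During the treatment of a failure of $j$, the value of $H$ stays within $2dL_j/(\beta N)$ of its initial value. Emptying $j$ decreases each of $u_1,\ldots,u_{L_j}$ once. Hence
\[
\E_j(V'-V)\leq-\frac{1}{\beta N}\sum_{\ell=1}^{L_j}\Delta_\ell+\frac{L_j}{\beta N}\Big(H+\frac CM+\frac{2dL_j}{\beta N}\Big).
\]
For $p\geq1$, let $R_p=N^{-1}\sum_j(L_j/\beta)^p\geq1$. All its moments are bounded, by Lemma~\ref{lemMom}. Summing over $j$, we get
\[
\sum_j\E_j(V'-V)\leq-\frac1\beta\sum_{\ell\geq1}(u_\ell-\xi_\ell)\Delta_\ell+\frac{CR_2}{M}\leq-V+\frac{CR_2}{M}.
\]

\smallskip
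\noindent\emph{Moments of $V$.}
At a failure of $j$ we have $|V'-V|\leq2L_j/(\beta N)$. For an integer $p\geq2$, Equation~\eqref{equil} with $G=V^p$ and Taylor's formula give
\[
\E(V^p)\leq C\,\E\Big(\big(V^{p-1}+V^{p-2}\big)\frac{R_2}{M}+\frac{R_p}{M^{p-1}}\Big).
\]
By Young's Inequality, $\E(V^p)\leq CM^{-p/2}$. Define
\[
\cE=\big\{V\leq M^{-1/4}\big\}\cap\big\{\textstyle\max_jL_j\leq\beta\sqrt N\big\}.
\]
Its complement is negligible, by Markov's Inequality and Lemma~\ref{lemMom}. After a failure in a state of $\cE$, every intermediate vector of loads satisfies $V\leq M^{-1/4}+2N^{-1/2}\leq3M^{-1/4}$.

\smallskip
\noindent\emph{Uniform bound.}
Suppose that $|u_\ell-\xi_\ell|=2\eta>0$, and let $w=\beta\eta^d/d$. The function $\Psi\circ g$ is $1$-Lipschitz, so by Relation~\eqref{Psilow}, $|\xi_n-\xi_\ell|\leq\eta$ whenever $|n-\ell|\leq w$. The sequence $(u_n)$ is non-increasing. If $u_\ell<\xi_\ell$, then $\xi_n-u_n\geq\eta$ for $\ell\leq n\leq\ell+w$. If $u_\ell>\xi_\ell$, then $\xi_0-\xi_\ell\geq2\eta$, so $\ell>w$, and $u_n-\xi_n\geq\eta$ for $\ell-w\leq n\leq\ell$.

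In both cases at least $w$ indices $n\geq1$ satisfy $|u_n-\xi_n|\geq\eta$. By Relation~\eqref{Psilow}, each contributes at least $\eta^{d+1}/(d(d{+}1)\beta)$ to $V$. Hence $V\geq c\eta^{2d+1}$, and $V\leq3M^{-1/4}$ implies $2\eta\leq CM^{-1/(8d+4)}\leq\delta$.

This proves Relation~\eqref{prof} on $\cE$ and for all the intermediate vectors. The bound~\eqref{select2} then follows from Relation~\eqref{select}, since $|\widetilde u_\ell-u_\ell|\leq C/N$ and $\psi$ is Lipschitz.
\end{proof}

\begin{lemma}\label{lemTail}
If $h(0)<+\infty$, then for any integer $p\geq2$ and any node $i$,
\[
\E\big((L_i-\beta h(0))_+^p\big)\leq C(\delta\lambda)^p .
\]
In particular, $\{L_i>s\lambda\}$ is negligible for every $s>\rho h(0)$, uniformly in $i$.
\end{lemma}
\begin{proof}
Let $\ell_0=\lceil\beta h(0)\rceil$ and $Y=(L_i-\ell_0)_+$. At a failure of $j$, let $W_j^\circ\leq W_{ji}$ be the number of fragments assigned to $i$ at steps where its current load is at least $\ell_0$. Then $Y'=Y+W_j^\circ$ if $j\neq i$, and $Y'=W_i^\circ$ if $j=i$. Equation~\eqref{equil} with $G=Y^p$ gives
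\[
\E(Y^p)\leq\E\sum_{j=1}^N\E_j\big((Y+W_j^\circ)^p-Y^p\big).
\]
Since $h(0)$ is finite, $\psi(0)=0$, and $g(\ell/\beta)=0$ for $\ell\geq\ell_0$. By Relations~\eqref{select2} and~\eqref{select}, $\sum_j\E_j(W_j^\circ)$ is at most $C\delta\lambda$ on $\cE$, and at most $C\lambda$ everywhere. With Relation~\eqref{elem} and Lemma~\ref{lemMom}, we obtain
\[
\E(Y^p)\leq C\lambda\,\E\big(Y^{p-1}(\delta+\mathbbm{1}_{\cE^c})\big)+C\lambda^pM^{1-p}.
\]
Young's Inequality yields $\E(Y^p)\leq C\lambda^p\big(\delta^p+\P(\cE^c)+M^{1-p}\big)\leq C(\delta\lambda)^p$. The lemma follows, since $(L_i-\beta h(0))_+\leq Y+1$ and $\delta\lambda\geq1$.
\end{proof}

\end{document}
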